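# A Square Root Law for Comparison Based Evolution Strategies on Ellipsoidal Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the optimal convergence rate of comparison based algorithms on fitness functions whose level sets are ellipsoids, with centers and shapes free to change from one level to the next. Let $d$ be the dimension and $V$ the VC-dimension of the level sets, with $20d\leqslant V\leqslant d^2$. About $d\sqrt V\log(1/\varepsilon)$ comparisons suffice to reach precision $\varepsilon$ on every such family, and that many are necessary on some. For $(\mu,\lambda)$ strategies with $\mu\leqslant\lambda/2$, the optimal number of generations is about $d(1+\sqrt V/\mu)\log(1/\varepsilon)$, with or without ranking. The lower bound exceeds the branching factor bound by a factor of order $\sqrt V$. The upper bound combines the learning of level sets with search in random subspaces.

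**Keywords:** Evolution Strategies; Convergence Rate; VC-dimension; Branching Factor; Ellipsoids.

## 1 Introduction

An evolution strategy (ES) sees its fitness function only through the selection, or the ranking, of the points it generates. If a generation has at most $K$ possible outcomes, then locating an optimum within distance $\varepsilon$ in dimension $d$ takes at least about $d\log(1/\varepsilon)/\log K$ generations [20]. Fournier and Teytaud [6] bounded the branching factor $K$ in terms of the VC-dimension $V$ of the level sets, and so limited the speed-up that a large population can give.

Their analysis does not tell how the difficulty of a family depends on $V$. As they observe, their bounds weaken when $V$ grows, although richer families ought to be harder. They also note that their second tool, sign patterns, does not reach general functions with ellipsoids as level sets. These functions are a natural model for covariance matrix adaptation [9] on a landscape whose shape keeps changing during the run. The VC-dimension then plays the role of the number of degrees of freedom of the covariance model, which restricted variants [1, 18] aim to reduce.

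Two strategies suggest themselves on such functions. One can ignore $V$ and use cutting planes, which costs about $d^2$ comparisons each time the error is halved. Or one can learn a new level set each time the volume is halved, which costs about $dV$. We show that the right answer is $d\sqrt V$.

- **Upper bound.** Optimizing over a random subspace of dimension $k$, through the center of the current level set, costs about $k^2$ comparisons. It divides the $d$-dimensional volume of the level set by $2^{\Omega(k)}$. Learning the new level set costs about $V$ comparisons, so we take $k\approx\sqrt V$.
- **Lower bound.** A level set can hide a matrix with about $V$ entries in about $\sqrt V$ coordinates, and force the algorithm to learn it. Deeper level sets forget this matrix. The process can therefore be repeated on other coordinates without increasing the VC-dimension.

Several earlier results are related to these. Protasov [16] minimizes convex functions with about $d^2\log(1/\varepsilon)$ values, and cutting planes driven by comparisons appear in [12, 21]. Other recent comparison based methods are given in [17, 19]. The closest upper bound is that of Hashimoto, Yadlowsky and Duchi [10], who learn level sets of finite VC-dimension and bounded disagreement coefficient. They guarantee a constant factor of progress in volume per batch of at least about $V$ points. Lower bounds of order nearly $d^2$ are known for unrestricted convex functions under related oracles [2, 13]; see also [5]. To our knowledge, neither half of the $d\sqrt V$ law was known for $V$ well below $d^2$.

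Our proofs borrow the following ideas. Normals are estimated by bisection as in [12, 21]. Random subspaces are known to meet large convex sets [7], a fact used for optimization in [3]. Revealing constraints one at a time goes back to Nemirovski [15]. Marsden, Sharan, Sidford and Valiant [14] used such constraints, in their memory lower bound, to force an algorithm to find many independent vectors near a hidden subspace.

Section 2 gives the definitions and Section 3 states the main theorem. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 discusses consequences and limits.

**Notations.** Logarithms are in base 2. The Euclidean norm, and the associated operator norm, are written $\|\cdot\|$. The closed ball of center $x$ and radius $r$ is $B(x,r)$, and $B=B(0,1)$. Constants in $O(\cdot)$ are absolute. We assume $d\geqslant3$.

## 2 Evolution strategies and ellipsoidal functions

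We use the framework of [6]. At each generation, a $(\mu,\lambda)$-ES with $1\leqslant\mu<\lambda$ computes an offspring of $\lambda$ points from its internal state, which includes a random seed. A Selection Based ES is told which $\mu$ points have the lowest fitness. A Full Ranking ES is also told their order. The algorithm then updates its state and proposes an approximation of the optimum. It may depend on the family $\mathcal F$ of fitness functions, and its internal computations are not counted. Ties are broken by any fixed rule. Unlike [6], we allow a point to be repeated in an offspring.

The *branching factor* $K$ is the largest number of possible outcomes of one generation. Put

$$\nu=\min(\mu,\lambda-\mu)\ \text{ (Selection Based)},\qquad \nu=\mu\ \text{ (Full Ranking)}.$$

Then $K\leqslant\lambda^\nu$ in both cases.

A *test* of $z$ against $y$ accepts $z$ if $f(z)<f(y)$, rejects it if $f(z)>f(y)$, and may do either in case of equality. One generation performs $\nu$ tests against the same point $y$, by completing the $\nu$ tested points with $\lambda-\nu$ copies of $y$. With selection there are at least $\mu$ copies, and we accept the selected points. With ranking we accept the points listed before any copy. Repetitions can be avoided when $\lambda=2$, or when the whole offspring is ranked.

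The *aspect ratio* of an ellipsoid is the ratio of its longest axis to its shortest. Write $E_f(y)=\{x: f(x)\leqslant f(y)\}$. For $\kappa\geqslant2$, a continuous function $f:\mathbb R^d\to\mathbb R$ is *$\kappa$-ellipsoidal* if:

- it has a unique minimizer $f^*$, which lies in $B$, and $E_f(0)\subseteq B(0,\kappa)$;
- for each $y\neq f^*$, the set $E_f(y)$ is an ellipsoid of aspect ratio at most $\kappa$, with interior $\{x:f(x)<f(y)\}$.

Sphere functions and positive definite quadratics with optimum in $B$ are examples, for suitable $\kappa$. In general the ellipsoids are neither concentric nor similar.

The *level sets* of $\mathcal F$ are the sets $\{x:f(x)<r\}$ with $f\in\mathcal F$ and $r\in\mathbb R$. If their VC-dimension is at most $V$, the shatter function lemma bounds the number of their traces on $n$ points by $(n+1)^V$, and by $(en/V)^V$ when $n\geqslant V$ [4, Chapter 13]. The trace of $E_f(y)$ on a finite set is always the trace of a level set.

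Finally, $n_\varepsilon$ is the least number of generations from which on, for every $f\in\mathcal F$, the proposal is at distance less than $\varepsilon$ from $f^*$ with probability at least $1/2$. This is $n_{\varepsilon,1/2}$ in [6]. The convergence rate defined there satisfies $-\ln\mathrm{CR}_\varepsilon\sim\log(1/\varepsilon)/n_\varepsilon$ as $\varepsilon\to0$.

## 3 VC-dimension and the optimal convergence rate

**Theorem 1 (Square root law)** *Let $20d\leqslant V\leqslant d^2$, $p=\max(d,\lambda,256)$, $\kappa\geqslant p^{75}$ and $\varepsilon\leqslant\kappa^{-3}$. Fix one of the two types of $(\mu,\lambda)$-ES. Let $n^*$ be the maximum, over families of $\kappa$-ellipsoidal functions whose level sets have VC-dimension at most $V$, of the least $n_\varepsilon$ achieved by an algorithm of this type. Then, for absolute constants $c,C>0$,*

$$\frac{c}{\log p}\ \leqslant\ \frac{n^*}{d\,\bigl(1+\sqrt V/\nu\bigr)\log(1/\varepsilon)}\ \leqslant\ C\log^2\kappa .$$

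When $\lambda$ and $\kappa$ are polynomial in $d$, the optimal convergence rate is therefore

$$\mathrm{CR}_\varepsilon=\exp\left(-\widetilde\Theta\left(\frac1d\min\left(1,\frac{\nu}{\sqrt V}\right)\right)\right),$$

where $\widetilde\Theta$ hides powers of $\log d$. For comparison, the VC-dimension bound of [6] for selection based algorithms is asymptotically $\mathrm{CR}_\varepsilon\geqslant\exp(-V\log\lambda/d)$.

Theorem 1 follows from Theorems 6 and 9 below. Figure 1 gives some applications, which are justified at the end of Section 5.

| Matrices of the ellipsoids | Lower bound of [6, 20] | Optimal cost |
|---|---|---|
| At most $d$ nonzero off-diagonal entries | $\Omega(d)$ | $\widetilde\Theta(d^{3/2})$ |
| At most $s$ such entries, $d\leqslant s\leqslant d^2$ | $\Omega(d)$ | $\widetilde\Theta(d\sqrt s)$ |
| Arbitrary | $\Omega(d)$ | $\widetilde\Theta(d^2)$ |

Figure 1: Number of pairwise comparisons divided by $\log(1/\varepsilon)$, when $\kappa$ is a large fixed power of $d$.

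## 4 Upper bound using VC-dimension and random subspaces

In this section, $\mathcal F$ is a family of $\kappa$-ellipsoidal functions whose level sets have VC-dimension at most $V$, where $d\leqslant V\leqslant d^2$ and $\kappa\geqslant2$. Put

$$\ell=\log(d\kappa),\qquad \rho=\frac1{16\kappa^4},\qquad s=2\lceil\sqrt V\rceil,\qquad k=\min(d,200s).$$

The algorithm maintains a point $y$ and an ellipsoid $H\supseteq E_f(y)$ of aspect ratio at most $\kappa$. In Sections 4.1 and 4.2 we use affine coordinates in which $H=B$. The VC-dimension is unchanged, and level sets now have aspect ratio at most $\kappa^2$. A *round* is a set of tests, fixed in advance, against one point.

We need one elementary fact:

$(*)$ If the longest semi-axis of $E_f(x)$ is at least $1/8$, and $n$ is its outer unit normal at $x$, then $B(x-\rho n,\rho)\subseteq E_f(x)$.

To see this, center the ellipsoid and write it as $\{z:z^TQz\leqslant1\}$, with extreme semi-axes $a\leqslant A$. Then $\|Qx\|\geqslant1/A$, and

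$$(x+z)^TQ(x+z)-1\leqslant2\|Qx\|\langle n,z\rangle+\|z\|^2/a^2 .$$

So the tangent ball of radius $a^2/A$ is inside the ellipsoid, and $a^2/A\geqslant A/\kappa^4\geqslant\rho$.

### 4.1 Learning a level set

The VC-dimension hypothesis is used only in the next lemma.

**Lemma 2** *Suppose we know $o$ and $0<r\leqslant1$ such that $E=E_f(y)$ satisfies $B(o,r)\subseteq E\subseteq B(o,2)$. Let $L=\log(d/r)$. With $O(L)$ rounds of $O(VL)$ tests, one can find an ellipsoid containing $E$, of volume at most $2\operatorname{vol}E$, which is homothetic to the closure of a level set of $\mathcal F$.*

*Proof:* Translate so that $o=0$. Call *candidates* the sets $E_g(y')$, with $g\in\mathcal F$, that lie between $B(0,r)$ and $B(0,2)$. A candidate has the form $\{q\leqslant1\}$ with $q(z)=z^TQz+\langle b,z\rangle$. Let $\gamma$ be its gauge, so that for $t>0$ the point $u/t$ belongs to it if and only if $\gamma(u)\leqslant t$. The roots of $t^2-\langle b,u\rangle t-u^TQu$ are $\gamma(u)$ and $-\gamma(-u)$. Hence

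$$\langle b,u\rangle=\gamma(u)-\gamma(-u),\qquad u^TQu=\gamma(u)\gamma(-u).\tag{1}$$

Let $U=\{-1,0,1\}^d$, $R=\sqrt d/r$, $\tau=1/(160d^2R)$ and $J=\lceil R/\tau\rceil$. All gauges are at most $R$ on $U$. For two candidates $E,E'$, let $\Delta(E,E')$ be the set of $u\in U$ such that, for some sign $\sigma$, at least two of the points $\sigma u/(j\tau)$, $1\leqslant j\leqslant J$, lie in the symmetric difference of $E$ and $E'$.

The trace of $\Delta(E,E')$ on $n$ elements of $U$ is determined by the traces of $E$ and $E'$ on $2nJ$ points. There are thus at most $(2nJ+1)^{2V}$ such traces, and the sets $\Delta(E,E')$ have VC-dimension $O(V\log(VJ))=O(VL)$. The $\varepsilon$-net theorem [11] states that, for a set system of VC-dimension $v$ on a finite set, some $O(v+1)$ elements meet every member of density at least $1/10$. Let $U_0\subseteq U$ be such a net, of size $O(VL)$.

For all $u\in U_0\setminus\{0\}$ and both signs in parallel, find by bisection an integer $j$ with $(j-1)\tau\leqslant\gamma_E(\sigma u)\leqslant j\tau$. This takes $O(L)$ rounds. Choose any candidate $E'$ satisfying the same inequalities; one exists because $E$ does. On each measured ray, $E$ and $E'$ disagree on at most one of the $J$ points. So $\Delta(E,E')$ misses $U_0$ and has density less than $1/10$.

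For $u\notin\Delta(E,E')$, the two gauges differ by at most $2\tau$ at $u$ and at $-u$. Equation 1 gives

$$|\langle b-b',u\rangle|\leqslant4\tau,\qquad |u^T(Q-Q')u|\leqslant4R\tau .$$

Given $i\neq j$, partition $U$ into groups of nine by fixing all other coordinates. Some group misses $\Delta(E,E')$. First and second differences within this group bound $|b_i-b'_i|$ by $4\tau$, and bound $|Q_{ii}-Q'_{ii}|$ and $|Q_{ij}-Q'_{ij}|$ by $8R\tau$. It follows that $|q-q'|\leqslant40dR\tau=1/(4d)$ on $B(0,2)$.

Put $\zeta=1+1/(4d)$. Since $q$ and $q'$ are convex and vanish at $0$, we get $E\subseteq\zeta E'\subseteq\zeta^2E$. As $\zeta^{2d}\leqslant2$, the ellipsoid $\zeta E'$ has the required properties. □

We next remove the need for a known interior ball.

**Lemma 3** *Suppose $E_f(y)\subseteq B$. With $O(\ell)$ rounds of $O(V\ell)$ tests, one can find an ellipsoid $H'\supseteq E_f(y)$, homothetic to $B$ or to the closure of a level set, such that*

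$$\operatorname{vol}H'\leqslant\max\bigl(2\operatorname{vol}E_f(y),\ 2^{-d}\operatorname{vol}B\bigr).$$

*Proof:* Let $h=\rho/\sqrt d$ and test the $2d$ points $y\pm he_i$ against $y$. If $E_f(y)\not\subseteq B(y,1/2)$, then $(*)$ applies. One of the vectors $\pm e_i$ has inner product at most $-1/\sqrt d$ with the normal. The corresponding point is interior to the tangent ball, and is accepted. So if all points are rejected, we may take $H'=B(y,1/2)$.

Otherwise some $z\in E_f(y)$ satisfies $\|z-y\|=h$. Let $a\leqslant A\leqslant1$ be the extreme semi-axes of $E_f(y)$. After mapping this ellipsoid to a unit ball, $y$ and $z$ are at distance at least $h/A$. By the parallelogram law, their midpoint $o$ is then at distance at least $h^2/(8A^2)$ from the boundary. Mapping back, $E_f(y)$ contains the ball around $o$ of radius $ah^2/(8A^2)\geqslant h^2/(8\kappa^2)$. Apply Lemma 2 with this last value as $r$. □

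### 4.2 Searching a random subspace

An ellipsoid occupying a fraction $e^{-s}$ of the ball is missed by almost all random points. It is nevertheless met by a random subspace of dimension $O(s)$.

**Lemma 4** *Let $T\subseteq B$ be an ellipsoid with $\operatorname{vol}T\geqslant e^{-s}\operatorname{vol}B$ and shortest semi-axis $a$. With probability at least $3/4$, a uniformly random linear subspace $F$ of dimension $k$ contains a point $z$ such that $B(z,a/2)\subseteq T$.*

*Proof:* Write $T=c+AB$, where $A$ is symmetric with eigenvalues $0<a_i\leqslant1$ and $\prod a_i\geqslant e^{-s}$. If $k=d$ or $c=0$, take $z=c$. Assume from now on that $k=200s$ and $c\neq0$.

Average the inequality $\|c+A\theta\|^2\leqslant1$ over unit vectors $\theta$. The inequality of arithmetic and geometric means then gives

$$\|c\|^2\leqslant1-\frac1d\sum a_i^2\leqslant1-e^{-2s/d}\leqslant\frac{2s}d .$$

At most $s/\ln2$ of the $a_i$ are below $1/2$. Let $W$ be spanned by $c$ and the corresponding axes. Its dimension $w$ is at most $2s$.

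Represent $F$ as the range of a $d\times k$ standard Gaussian matrix $\Gamma$. Let $\Gamma_1$ and $\Gamma_2$ be its components in $W$ and $W^\perp$, which are independent. Put $\eta=\Gamma_1^T(\Gamma_1\Gamma_1^T)^{-1}c$ and $z=\Gamma\eta=c+\Gamma_2\eta$. The inverse Wishart matrix $(\Gamma_1\Gamma_1^T)^{-1}$ has mean $I/(k-w-1)$, so

$$\mathbb E\|z-c\|^2\leqslant d\,\mathbb E\|\eta\|^2=\frac{d\|c\|^2}{k-w-1}\leqslant\frac2{197}<\frac1{64}.$$

By Markov's inequality, $\|z-c\|\leqslant1/4$ with probability at least $3/4$. Since $z-c$ is orthogonal to the short axes, we then have $\|A^{-1}(z-c)\|\leqslant1/2$, which implies the claim. □

**Lemma 5** *Suppose $E_f(y)\subseteq B$. With $O(k\ell^2)$ rounds of at most $k$ tests, one can find $y'$ such that $f(y')\leqslant f(y)$ and, with probability at least $3/4$,*

$$\operatorname{vol}E_f(y')\leqslant e^{-s}\operatorname{vol}B.$$

*Proof:* Draw $F$ as in Lemma 4, with an orthonormal basis $e_1,\dots,e_k$. Put $\xi=\rho^2/(20d)$ and $h=\rho\xi/(5d)$. Start with $P=B\cap F$ and $y'=y$, and repeat the following steps $N=\lceil2k\log(2/\rho)\rceil$ times.

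1. Let $x$ be the centroid of $P$. Test $x$ against $y'$, and set $y'=x$ if it is accepted.
2. Test each $x+he_i$ against $x$. Put $\sigma_i=-1$ if it is accepted and $\sigma_i=1$ otherwise. Let $v_0=\sum\sigma_ie_i$.
3. For all $i$ in parallel, bisect $[-2,2]$ until its length is at most $\xi$. At a midpoint $t$, test $x+h(e_i-tv_0)$ against $x$, and keep the lower half if and only if the point is accepted. Let $\hat t_i$ be the final upper endpoint, and let $\hat t=\sum\hat t_ie_i$.
4. Replace $P$ by $\{x'\in P:\langle\hat t,x'-x\rangle\leqslant0\}$.

The cost is as stated. If $\operatorname{vol}E_f(y)\leqslant e^{-s}\operatorname{vol}B$, there is nothing more to prove. Otherwise, note that the volume of $\{f\leqslant r\}$ is continuous in $r$, because level surfaces have measure zero. So one such set $T\subseteq B$ has volume exactly $e^{-s}\operatorname{vol}B$.

As $s\leqslant2d$, the longest semi-axis of $T$ is at least $e^{-2}>1/8$, and its shortest is at least $1/(8\kappa^2)$. By Lemma 4, with probability at least $3/4$ there is $z\in F$ with $B(z,\rho)\subseteq T$. We show that some centroid then lies in $T$, which gives $E_f(y')\subseteq T$.

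Consider an iteration with $x\notin T$. Then $T\subseteq E_f(x)$, so $(*)$ applies. Let $n$ be the normal at $x$ and let $n_i=\langle n,e_i\rangle$. Since $\langle n,x-z\rangle\geqslant\rho$ and $\|x-z\|\leqslant2$, we have $\sum|n_i|\geqslant\rho/2$.

Every point tested in steps 2 and 3 has the form $x+hv$ with $\|v\|^2\leqslant9d$. Acceptance implies $\langle n,v\rangle\leqslant0$. By $(*)$, rejection implies $\langle n,v\rangle\geqslant-h\|v\|^2/(2\rho)\geqslant-\xi$. Hence $\alpha=\langle n,v_0\rangle$ satisfies

$$\sqrt d\ \geqslant\ \alpha\ \geqslant\ \sum|n_i|-2k\xi\ \geqslant\ \tfrac12\sum|n_i|\ \geqslant\ \rho/4 .$$

In particular $n_i/\alpha\in[-2,2]$, and step 3 gives $|\hat t_i-n_i/\alpha|\leqslant\xi+\xi/\alpha\leqslant\rho/(4d)$. For $x'\in F\cap B(z,\rho/2)$ we have $\langle n,x'-x\rangle\leqslant-\rho/2$, and therefore

$$\langle\hat t,x'-x\rangle\leqslant-\frac{\rho}{2\alpha}+\frac{\rho}{2\sqrt d}\leqslant0 .$$

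The inequality is strict at $x'=z$, so $\hat t\neq0$.

Step 4 is thus a cut through the centroid that preserves $F\cap B(z,\rho/2)$. By Grünbaum's theorem [8], such a cut leaves at most a fraction $1-1/e$ of the volume of $P$. Since $(1-1/e)^N<(\rho/2)^k$, this cannot happen $N$ times. □

### 4.3 The algorithm

Algorithm 1 alternates the two procedures.

> **Algorithm 1** A $(\mu,\lambda)$-ES for a family of $\kappa$-ellipsoidal functions. The proposal is always the current point $y$.
>
> $y\leftarrow0$; $H\leftarrow B(0,\kappa)$
> **while** true **do**
> &emsp;Choose affine coordinates in which $H$ is the unit ball
> &emsp;Search a random subspace (Lemma 5) and set $y\leftarrow y'$
> &emsp;Enclose $E_f(y)$ in an ellipsoid $H'$ (Lemma 3)
> &emsp;**if** $\operatorname{vol}H'<\operatorname{vol}H$ **then** $H\leftarrow H'$
> **end while**

**Theorem 6 (Upper bound)** *Let $\kappa\geqslant2$ and $d\leqslant V\leqslant d^2$. On every family of $\kappa$-ellipsoidal functions whose level sets have VC-dimension at most $V$, Algorithm 1 satisfies, for all $\varepsilon\leqslant1/2$,*

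$$n_\varepsilon=O\left(d\left(1+\frac{\sqrt V}\nu\right)\log^2(d\kappa)\,\log\frac\kappa\varepsilon\right).$$

*Proof:* A round of $t$ tests takes $\lceil t/\nu\rceil$ generations. One pass through the loop therefore takes $O(\ell^2(\sqrt V+V/\nu))$ generations. By Lemmas 3 and 5, $H$ always contains $E_f(y)$ and has aspect ratio at most $\kappa$ in the original coordinates. Its volume never increases.

Whatever the past, a pass succeeds with probability at least $3/4$ in multiplying the volume of $H$ by at most

$$\max(2e^{-s},2^{-d})\leqslant2^{-\sqrt V}.$$

By Markov's inequality, at least $j$ of the first $2j$ passes succeed with probability at least $1/2$. The diameter of $H$ is then at most $2\kappa^22^{-j\sqrt V/d}$, and $H$ contains $f^*$ and all later proposals. Taking $j=1+\lceil(d/\sqrt V)\log(2\kappa^2/\varepsilon)\rceil$ gives the result. □

## 5 Lower bound using the branching factor

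The argument of [20] counts the information needed to describe the optimum. Here we count information that the algorithm must acquire on its way to the optimum, which turns out to be much more.

Fix an integer $1\leqslant m\leqslant d/2$, and let $p=\max(d,\lambda,256)$. A *block* is a set of $2m$ cyclically consecutive coordinates. Let $\mathcal F_m$ be the family of all $p^{75}$-ellipsoidal functions such that the matrix of each ellipsoid $E_f(y)$ is diagonal outside one block. The block may depend on $y$.

**Lemma 7** *The level sets of $\mathcal F_m$ have VC-dimension at most $10d+10m^2$.*

*Proof:* For a fixed block, the level sets have the form $\{P>0\}$, where $P$ ranges over a vector space of polynomials of dimension $N=2d+1+\binom{2m}2\leqslant2d+2m^2$. Such sets have VC-dimension at most $N$ [4, Chapter 13]. There are at most $d$ blocks, so the number of traces on $5N$ points is at most $d(5e)^N<2^{5N}$. □

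### 5.1 A random fitness function

We build axis-parallel ellipsoids $B=G_0\supset G_1\supset\cdots$. *Phase* $j$ leads from $G_j$ to $G_{j+1}$ and uses the block $2mj+1,\dots,2m(j+1)$, taken modulo $d$.

Within a phase we use *local coordinates*, obtained by translating and rescaling the axes so that $G_j=B$. Write $x=(u,v,w)$, where $u,v\in\mathbb R^m$ form the block. Draw a matrix $M\in[0,1]^{m\times m}$ and a vector $a\in[0,p^{-3}]^m$ uniformly, independently of each other and of the other phases. Let $\beta=p^{35}$ and define

$$
\begin{aligned}
q_{-1}(x)&=\|x\|^2,\\
q_0(x)&=q_{-1}(x)+\beta^2\|v-Mu\|^2+p^{-2},\\
q_i(x)&=q_{i-1}(x)+\beta^2(u_i-a_i)^2+p^{-2}\qquad(1\leqslant i\leqslant m),\\
q_{m+1}(x)&=(1-2/p)^{-2}\left(p^{74}\|u-a\|^2+p^{74}\|v-Ma\|^2+\|w\|^2\right).
\end{aligned}
$$

Put $E_i=\{q_i\leqslant1\}$ and $G_{j+1}=E_{m+1}$. For $0\leqslant i\leqslant m$, every $x\in E_i$ satisfies

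$$\|x\|\leqslant1,\qquad\|v-Mu\|\leqslant1/\beta,\qquad|u_l-a_l|\leqslant1/\beta\quad(l\leqslant i).\tag{2}$$

Thus the algorithm has to correct the coordinates of $u$ one after the other, while staying close to the graph of $M$.

Each $E_i$ lies in the interior of $E_{i-1}$. This is clear for $i\leqslant m$. For $x\in E_{m+1}$, we have $\|u-a\|\leqslant p^{-37}$ and $\|v-Mu\|\leqslant(m+1)p^{-37}$, so

$$q_m(x)-\|x\|^2\leqslant(m+2)p^{-2}<1/p .$$

Also $\|(a,Ma)\|\leqslant1/p$, which gives $\|x\|\leqslant1-1/p$. Hence $q_m(x)<1$.

Each phase multiplies all semi-axes by $1-2/p\geqslant p^{-1/d}$, and those of its block by a further $p^{-37}$. After $j$ phases, each coordinate has been in a block $\lfloor2mj/d\rfloor$ or $\lceil2mj/d\rceil$ times. So the $G_j$ shrink to a point $f^*$, their aspect ratios are at most $p^{37}$, and

$$\text{every semi-axis of }G_j\text{ is at least }p^{-75mj/d-37}.\tag{3}$$

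We now interpolate between these ellipsoids. If $x\in E_{i-1}\setminus E_i$ in phase $j$, with $0\leqslant i\leqslant m+1$, there is a unique $t\in[0,1)$ such that $(1-t)q_{i-1}(x)+tq_i(x)=1$. Set

$$f(x)=2^{-(j(m+2)+i+t)}.$$

Also set $f(f^*)=0$, and $f(x)=\|x\|$ outside $G_0$.

For $x$ as above, $E_f(x)=\{(1-t)q_{i-1}+tq_i\leqslant1\}$, and the interior of this set is $\{f<f(x)\}$. It follows that $f$ is continuous. The quadratic part of each $q_i$ is diagonal outside the block, with eigenvalues in $[1,p^{76}]$. In the original coordinates, the aspect ratios are therefore at most $p^{38}p^{37}$. Hence $f\in\mathcal F_m$.

### 5.2 The cost of one phase

Fix an algorithm with branching factor at most $K$, where $K\geqslant2$, and fix its random seed. Let $T_j$ be the first generation whose offspring meets $G_j$, or infinity if there is none. Put

$$n_1=\max\left(m,\ \frac{m^2\log p}{\log K}\right).$$

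Call phase $j$ *short* if $T_j<\infty$ and $T_{j+1}<T_j+n_1$.

**Lemma 8** *Each phase is short with probability at most $3/p$.*

*Proof:* Condition on the phases before $j$. They determine $G_j$ and the values of $f$ outside it. They therefore determine $T_j$ and the run up to the creation of offspring number $T_j$. Assume $T_j<\infty$.

*The coordinates of $a$ are found one at a time.* For $0\leqslant i\leqslant m$, let $t_i$ be the first generation whose offspring meets $E_i$. The set $E_i$ and the values of $f$ outside it depend only on $M,a_1,\dots,a_i$. The same is then true of $t_i$ and of offspring number $t_i$.

Put $\delta=p^{-6}$. Let $\mathcal A$ be the event that, for some $i<m$ with $t_i<\infty$, a point of offspring number $t_i$ satisfies $|u_{i+1}-a_{i+1}|\leqslant\delta$. Since $a_{i+1}$ is independent of that offspring,

$$\mathbb P(\mathcal A)\leqslant m\lambda\cdot2\delta p^3\leqslant2/p .$$

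Suppose the phase is short and $\mathcal A$ fails. By Equation 2,

$$T_j\leqslant t_0<t_1<\dots<t_m\leqslant T_{j+1}.$$

So the phase lasts at least $m$ generations. Being short, it lasts at most $n=\lfloor m^2\log p/\log K\rfloor$.

*The points found span many directions.* For $0\leqslant i\leqslant m$, pick $x^i=(u^i,v^i,w^i)\in E_i$ in offspring number $t_i$. Let $S$ and $Y$ be the $m\times m$ matrices whose $i$-th columns are $u^{i-1}-u^m$ and $v^{i-1}-v^m$.

By Equation 2, the entries of $S$ above the diagonal are at most $2/\beta$ in absolute value. Since $\mathcal A$ fails, its diagonal entries are at least $\delta-1/\beta\geqslant\delta/2$ in absolute value. The lower triangular part $S_0$ of $S$, including the diagonal, thus satisfies

$$|\det S_0|\geqslant(\delta/2)^m,\qquad\|S_0\|\leqslant2\sqrt m,\qquad\|S-S_0\|\leqslant2m/\beta\leqslant p^{-13}.$$

Let $r=\lceil m/2\rceil$, and write $\sigma_r$ for the $r$-th largest singular value. The absolute determinant is the product of the singular values, so

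$$\left(\frac{\sigma_r(S_0)}{2\sqrt m}\right)^{m/2}\geqslant\left(\frac{\delta}{4\sqrt m}\right)^m .$$

This gives $\sigma_r(S_0)\geqslant\delta^2/(8\sqrt m)\geqslant2p^{-13}$. Using Equation 2 again, we obtain

$$\sigma_r(S)\geqslant p^{-13},\qquad\text{every row of }MS-Y\text{ has norm at most }2\sqrt m/\beta.\tag{4}$$

*A fixed tuple is unlikely to fit $M$.* Fix any tuple $(x^0,\dots,x^m)$ with $\sigma_r(S)\geqslant p^{-13}$. Express a row of $M$ in the orthonormal basis of left singular vectors of $S$. Equation 4 confines each of its first $r$ coordinates to a fixed interval of length $4\sqrt m\,p^{13}/\beta\leqslant p^{-21}$. Each remaining coordinate ranges over an interval of length at most $\sqrt m\leqslant p$.

The row is uniform in a cube of volume 1. It therefore satisfies these constraints with probability at most $p^{-21r+m-r}\leqslant p^{-10m}$. The rows are independent, so the tuple satisfies Equation 4 with probability at most $p^{-10m^2}$.

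*The algorithm can produce few tuples.* The offspring of generations $T_j,\dots,T_j+n$ are determined by $n$ selection outcomes. The tuple therefore belongs to a list that does not depend on $M$, of size at most

$$K^n\bigl((n+1)\lambda\bigr)^{m+1}\leqslant p^{m^2}p^{4(m+1)}\leqslant p^{9m^2}.$$

By the union bound, the phase is short while $\mathcal A$ fails with probability at most $p^{-m^2}\leqslant1/p$. □

### 5.3 Summing over the phases

**Theorem 9 (Lower bound)** *Consider an ES for $\mathcal F_m$ that generates $\lambda$ points per generation and has branching factor at most $K$, where $K\geqslant2$. For all $\varepsilon\leqslant p^{-200}$,*

$$n_\varepsilon\geqslant\frac{d\log(1/\varepsilon)}{400}\,\max\left(\frac1{\log p},\ \frac m{\log K}\right).$$

*Proof:* Let $L=\log(1/\varepsilon)/\log p\geqslant200$, and put $J=\lfloor dL/(100m)\rfloor$ and $N=\lfloor Jn_1/2\rfloor$. Note that $J\geqslant dL/(200m)$.

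Fix the seed. By Lemma 8 and Markov's inequality, more than half of the first $J$ phases are short with probability at most $6/p$. In all other cases $T_J>N$.

The event $T_J>N$ is determined by the first $J$ phases. When it holds, so is the proposal after $N$ generations. Since $75mJ/d+43\leqslant L$, Equation 3 shows that $\varepsilon$ is at most $p^{-6}$ times the shortest semi-axis of $G_J$. A proposal within $\varepsilon$ of $f^*\in G_{J+1}$ must then satisfy $|u_1-a_1|\leqslant2p^{-6}$ in the local coordinates of phase $J$. This has conditional probability at most $4p^{-3}$.

For every seed, the probability of success after $N$ generations is thus at most $6/p+4p^{-3}<1/2$. Averaging over the seed, the same bound holds for some fixed $f\in\mathcal F_m$. Hence $n_\varepsilon\geqslant N+1\geqslant Jn_1/2$, which gives the claim. □

**Remark.** The proof only uses that each generation has at most $K$ outcomes, computed from the fitness values of points generated so far. It therefore also covers elitist strategies, and algorithms that read a bounded number of bits of each fitness value.

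*Proof of Theorem 1:* The upper bound is Theorem 6, since $d\leqslant\kappa\leqslant1/\varepsilon$. For the lower bound, take $m=\lfloor\sqrt{V/20}\rfloor$, so that $\sqrt V/9\leqslant m\leqslant d/2$. By Lemma 7, the level sets of $\mathcal F_m$ have VC-dimension at most $V$. Apply Theorem 9 with $K=\lambda^\nu$, for which $\log K\leqslant\nu\log p$. □

**Application to sparse matrices.** Suppose each ellipsoid has at most $s$ nonzero off-diagonal entries, in arbitrary positions, with $4\leqslant d\leqslant s\leqslant d^2$. The argument of Lemma 7, with at most $d^{2s}$ spaces of dimension at most $2d+1+s$, bounds the VC-dimension by $O(s\log d)$. It is also at most $d(d+3)/2\leqslant d^2$, the bound for all ellipsoids recalled in [6]. The family contains $\mathcal F_m$ for $m=\lfloor\sqrt s/2\rfloor$. Theorems 6 and 9 with $\mu=1$ and $\lambda=2$ now give Figure 1.

## 6 Final remarks

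On ellipsoidal level sets, the VC-dimension governs both the worst case cost of optimization and the useful size of the population. With $\mu=\lambda/2$, the speed-up is linear until $\lambda$ is about $\sqrt V$ and then saturates, up to logarithmic factors. For $\mu\leqslant\lambda/2$, ranking the selected points improves the worst case by at most logarithmic factors.

Particular families can be much easier than the worst one with the same VC-dimension. For the sphere function, Fournier and Teytaud ask whether selection alone gives a constant convergence rate with $\lambda$ linear in $d$. Their Algorithm 3 already does so when run with $\mu=d$. The squared distance from $x\pm\sigma e_i$ to the optimum is $C\mp2\sigma(f^*-x)_i$, with $C$ independent of $i$. Every point with value below $C$ is selected and none with value above $C$ is. This identifies an orthant containing the optimum.

Our results have three limits. First, a polylogarithmic gap remains between the two bounds. Second, the upper bound counts only generations, and we make no claim that centroids, nets or consistent candidates can be computed quickly. Third, the upper bound relies on ellipsoids, notably in Lemmas 2 and 4. We do not know whether about $d\sqrt V\log(1/\varepsilon)$ comparisons suffice for every family of convex level sets of VC-dimension $V$ and polynomially bounded aspect ratio.
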